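# When Soft Robustness Is Easier Than Standard Robustness

Claude

*Autonomous unpublished manuscript*

Ben-Tal, Bertsimas, and Brown showed that a soft robust problem can be solved through a short sequence of standard robust problems. We ask whether the soft problem can be strictly easier. We study high-accuracy evaluation of both models when the loss is a sum of independent, finitely supported terms and ambiguity is measured by a $\phi$-divergence. For every efficiently computable divergence function $\phi$ whose second derivative is piecewise algebraic, we show that exactly one of three cases occurs. If the conjugate $\phi^*$ is analytic and $\phi(w)=O(w\log w)$, both models can be evaluated in polynomial time. If $\phi^*$ is analytic and $\phi$ grows faster, the soft model remains polynomial for polynomially bounded losses, while the standard model is #P-hard. If $\phi^*$ is not analytic, the standard model is #P-hard, and the soft model passes from polynomial to #P-hard at an explicit threshold in the range of the loss. Polynomial time here means polynomial in the number of correct digits, and the hardness results are in the corresponding weak sense. The classification carries over to portfolio optimization over a polytope.

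*Subject classifications:* robust optimization; ambiguity; divergence measures; computational complexity; portfolio optimization.

## 1. Introduction

A decision maker who distrusts a reference distribution $\mathbb P$ can require her expected loss to be nonpositive under every distribution within divergence $\delta$ of $\mathbb P$. This is the standard robust model. In the *soft robust* model of Ben-Tal et al. (2010), she tolerates an expected loss of $\tau$ under distributions at divergence $\tau$, for each $\tau\le\delta$. For a loss $L$ and a divergence $D$, the two requirements are $H_\delta(L)\le0$ and $S_\delta(L)\le0$, where

$$H_\delta(L)=\sup_{D(\mathbb Q)\le\delta}\mathbb E_{\mathbb Q}[L],\qquad S_\delta(L)=\sup_{D(\mathbb Q)\le\delta}\{\mathbb E_{\mathbb Q}[L]-D(\mathbb Q)\}.\tag{1}$$

Softness was introduced to reduce conservatism, and Ben-Tal et al. (2010, §2.4) show that it costs little: a search over the radius reduces the soft model to the standard one. We ask about the opposite direction. Can softening turn an intractable robust constraint into a tractable one, and if so, when?

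The question is of little interest when the scenarios can be listed. In the risky bond application of Ben-Tal et al. (2010, §4.1), they cannot. The loss there is a sum of independent terms, and there are $2^{49}$ scenarios. That example is solved with relative entropy, whose dual formula factorizes over the bonds. The other divergences proposed in the same paper, such as the Hellinger distance, have no such factorization.

We answer the question for sums of independent, finitely supported terms and for a class of $\phi$-divergences that contains the usual examples. For a whole family of divergences, including the symmetric $\chi^2$ distance, the soft model with bounded losses is polynomial while the standard model is #P-hard. For other divergences, softness helps up to a sharp threshold and no further. We also find that factorization is unnecessary: both models are polynomial under the Hellinger, Burg, and Jensen–Shannon divergences.

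The separation has a simple source. In dual form, both values in (1) minimize the same function of a multiplier $\lambda$, and this function applies the conjugate $\phi^*$ to a translate of $L/\lambda$. The standard model allows all $\lambda>0$, whereas the soft model requires $\lambda\ge1$. A small multiplier magnifies the loss. On a large enough scale, a smooth conjugate of polynomial growth looks as if it had a singularity, and a singularity can be used to count subset sums. The soft model never reaches that scale.

Most tractability results for $\phi$-divergences take an explicit list of scenarios as input; see Ben-Tal et al. (2013) and the survey by Kuhn et al. (2025). Bayraksan and Love (2015) classify divergences by whether the worst case can suppress or create scenarios. Li (2026) shows that the sample complexity of $H_\delta$ is independent of $\mathbb P$ exactly when $\phi$ is superlinear. Our classification is nearly the reverse of that one: the Hellinger and Burg divergences are hard to handle by sampling, but easy for our deterministic algorithm.

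For independent risks, the known positive results rest on exponentials or on rounding. Nemirovski and Shapiro (2006) and Ahmadi-Javid (2012) use the moment generating function. Ben-Tal et al. (2009, Chapter 4) and Li and Deshpande (2011) use short sums of exponentials. Dyer (2003) and Li and Shi (2014) approximate tail probabilities by dynamic programming in time polynomial in $1/\varepsilon$. We borrow the device of rounding followed by dynamic programming, but retain moments within each rounding cell to reach time polynomial in $\log(1/\varepsilon)$.

On the negative side, #P-hardness is known for tail probabilities (Kleinberg et al. 2000), linear recourse (Dyer and Stougie 2006, Hanasusanto et al. 2016), optimal transport (Taşkesen et al. 2023), and quantile-based risk measures (Baak et al. 2024). We use the same notion of accuracy as Taşkesen et al. (2023). Those reductions exploit a jump or a kink in the criterion, whereas our separation concerns criteria built from an analytic function. A contrast between analytic and merely smooth integrands is also familiar from the complexity of real integration (Ko 1991). We are not aware of an earlier classification of divergences for either model in (1) with independent risks.

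Section 2 states the classification and gives examples. The algorithms are in §3 and the hardness proofs in §4. Section 5 returns to the bond portfolio. The appendix proves a technical lemma on conjugates.

## 2. Soft and Standard Robustness with Independent Risks

In this section, we fix the computational model, describe the divergences that we allow, and state the main result.

### 2.1. Preliminaries

Let $\phi:[0,\infty)\to[0,\infty]$ be closed and convex, finite near $1$, and zero at $1$ only. Write $(\underline w,\bar w)$ for the interior of its domain. For $\mathbb Q\ll\mathbb P$, let $D(\mathbb Q)=\mathbb E[\phi(d\mathbb Q/d\mathbb P)]$. The suprema in (1) range over such $\mathbb Q$, and unmarked expectations are under $\mathbb P$. Put

$$\psi=\phi^*,\qquad \bar y=\lim_{w\to\infty}\phi(w)/w\in(0,\infty].$$

The function $\psi$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi(y)\ge y$. The interior of its domain is $(-\infty,\bar y)$. We write $\psi'$ for the right derivative. By Ben-Tal and Teboulle (2007),

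$$\rho(L):=\sup_{\mathbb Q}\{\mathbb E_{\mathbb Q}[L]-D(\mathbb Q)\}=\inf_\eta\{\eta+\mathbb E[\psi(L-\eta)]\}.$$

Define the convex function

$$G_L(\lambda,\eta)=\lambda\delta+\eta+\lambda\,\mathbb E\Big[\psi\Big(\frac{L-\eta}{\lambda}\Big)\Big].$$

For $\delta>0$, Lagrangian duality (Ben-Tal et al. 2010, proof of Theorem 2.1 and Example 2.1) gives

$$H_\delta(L)=\inf_{\lambda>0,\ \eta}G_L(\lambda,\eta),\qquad S_\delta(L)+\delta=\inf_{\lambda\ge1,\ \eta}G_L(\lambda,\eta).\tag{2}$$

The function $\phi$ is fixed throughout. An *instance* consists of a rational $\delta>0$ and a loss $L=L_1+\dots+L_n$. The $L_i$ are independent under $\mathbb P$, and each is given by a list of rational values with positive rational probabilities. In a *bond instance*, each $L_i$ takes at most two values. We write $N$ for the bit size of the instance and $\operatorname{sp}(L)=\max L-\min L$ for its *spread*.

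A quantity is *computable in polynomial time* if it can be found within $\varepsilon=2^{-\ell}$ in time polynomial in $N$ and $\ell$. Hardness refers to the same task, under polynomial-time Turing reductions. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on the input.

We often use ternary search with inexact values. Given a convex function on an interval, evaluate it at the two trisection points and discard the outer third next to the larger computed value. By convexity, this raises the minimum by at most twice the evaluation error. If the length of the interval and the Lipschitz constant are at most $2^K$, then $O(K)$ evaluations to $O(K)$ digits give a $2^{-K}$-optimal point. Nested searches do the same on a rectangle.

### 2.2. Admissible Divergences

**Definition 2.1.** The function $\phi$ is *admissible* if the following hold.

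1. Finitely many *cut points*, including $\underline w$ and $\bar w$, divide $(\underline w,\bar w)$ into open pieces. On each piece, $\phi$ is real analytic and $\phi''$ is either identically zero or a positive algebraic function.
2. The values of $\phi$ at rational points of $(\underline w,\bar w)$ are computable in polynomial time. So are the cut points and the one-sided limits of $\phi'$ at them, whenever these are finite.

Only $\phi''$ needs to be algebraic, so logarithmic terms are allowed in $\phi$.

Let $\Sigma$ be the set of points of $(-\infty,\bar y)$ at which $\psi$ is not real analytic, and put

$$d(y)=\min\{1+|y|,\ \operatorname{dist}(y,\Sigma\cup\{\bar y\})\}.$$

Growth conditions on $\phi$ refer to $w\to\infty$. In particular, $\phi(w)=O(w\log w)$ fails if $\bar w<\infty$.

**Lemma 2.1.** *Let $\phi$ be admissible.*

(a) *The set $\Sigma$ is finite, and its elements are computable in polynomial time. For each $s<\bar y$, there is an integer $\nu\ge1$ such that $\psi(s+u)$ and $\psi(s-u)$ are convergent power series in $u^{1/\nu}$ for small $u\ge0$.*

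(b) *For all $y<\bar y$ outside $\Sigma$ and all integers $r\ge0$,*
$$|\psi^{(r+1)}(y)|\le C(1+\psi'(y))^2\,r!\,(C/d(y))^r.$$

(c) *Exactly one of the following holds, and $\phi(w)=O(w\log w)$ precisely in the first two cases:*

- (i) $\bar y<\infty$ *and* $\psi'(y)\le C(1+(\bar y-y)^{-C})$;
- (ii) $\bar y=\infty$ *and* $ce^{cy}\le\psi'(y)\le Ce^{Cy}$ *for* $y\ge0$;
- (iii) $\bar y=\infty$ *and* $\psi'(y)\le C(1+y)^C$ *for* $y\ge0$.

(d) *For $y\le0$, we have $|\psi(y)-\underline w\,y|\le C(1+|y|)^{1-c}$.*

(e) *Given rationals $y<\bar y$ and $M\ge2+\psi'(y)$, one can compute $\psi(y)$ in time polynomial in $\ell$ and the bit sizes of $y$ and $M$.*

**Proof.** See the appendix. □

### 2.3. The Classification

Define the *critical spread*

$$R^*=\begin{cases}\phi'(1+)-\phi'(1-)&\text{if $\phi$ is not differentiable at }1,\\ \inf\{|s|:s\in\Sigma\}&\text{otherwise.}\end{cases}$$

Note that $\psi(y)=y$ exactly on $[\phi'(1-),\phi'(1+)]$. In the first case, therefore, $\phi'(1-)\in\Sigma$. Hence $R^*=\infty$ if and only if $\Sigma=\emptyset$.

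For $\underline w<w_0<1<w_1<\bar w$, put

$$\beta=\frac{1-w_0}{w_1-w_0},\qquad \Phi(w_0,w_1)=\beta\phi(w_1)+(1-\beta)\phi(w_0),\tag{3}$$

and let $\bar\delta=\sup\Phi\in(0,\infty]$. By convexity, no finite value of $D$ exceeds $\bar\delta$.

**Theorem 2.1.** *Let $\phi$ be admissible.*

(a) *If $\Sigma=\emptyset$ and $\phi(w)=O(w\log w)$, then $S_\delta(L)$ and $H_\delta(L)$ are computable in polynomial time.*

(b) *If $\Sigma=\emptyset$ and $\phi(w)$ is not $O(w\log w)$, then $S_\delta(L)$ is computable in time polynomial in $N$, $\ell$, and $\operatorname{sp}(L)$, while computing $H_\delta(L)$ is #P-hard.*

(c) *If $\Sigma\ne\emptyset$, then computing $H_\delta(L)$ is #P-hard. The value $S_\delta(L)$ is computable in polynomial time on instances with $\operatorname{sp}(L)\le R^*$. For every fixed $R>R^*$ and every fixed rational $\delta>0$, computing it is #P-hard on instances with $\operatorname{sp}(L)\le R$.*

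*All hardness statements hold for bond instances. Those for $H_\delta$ hold under any fixed positive bound on the spread, with $\delta$ part of the input. If $\phi$ is strictly convex on $(\underline w,\bar w)$, as it always is in case* (b)*, they also hold for every fixed rational $\delta\in(0,\bar\delta)$.*

The proof occupies §§3 and 4. Table 1 applies the theorem to familiar divergences.[1] To verify its entries, note that $\Sigma=\emptyset$ whenever $\phi$ is analytic with $\phi''>0$ and $\phi'$ maps $(\underline w,\bar w)$ onto $(-\infty,\bar y)$. If instead $\phi'(\underline w+)$ is finite, then this number belongs to $\Sigma$.

**Table 1.** Classification of some divergences. All parameters are rational.

| Divergence | $\phi(w)$ | Case | $R^*$ |
|---|---|---|---|
| Relative entropy | $w\log w-w+1$ | (a) | $\infty$ |
| Hellinger | $2(\sqrt w-1)^2$ | (a) | $\infty$ |
| Burg | $w-1-\log w$ | (a) | $\infty$ |
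| Neyman $\chi^2$ | $(w-1)^2/w$ | (a) | $\infty$ |
| Jeffreys | $(w-1)\log w$ | (a) | $\infty$ |
| Jensen–Shannon | $w\log w-(w+1)\log\frac{w+1}2$ | (a) | $\infty$ |
| Symmetric $\chi^2$ | $(w-1)^2(1+1/w)$ | (b) | $\infty$ |
| Fermi–Dirac on $[0,b]$, $b>1$ | $w\log w+(b-w)\log\frac{b-w}{b-1}$ | (b) | $\infty$ |
| Pearson $\chi^2$ | $(w-1)^2$ | (c) | $2$ |
| Cressie–Read, $k>1$ | $\frac{w^k-kw+k-1}{k(k-1)}$ | (c) | $\frac1{k-1}$ |
| Triangular | $(w-1)^2/(w+1)$ | (c) | $3$ |
| Variation | $\lvert w-1\rvert$ | (c) | $2$ |
| Cubic | $\lvert w-1\rvert^3$ | (c) | $0$ |

**Example 2.1 (Power Divergences).** The family $\phi_\pi$ of Ben-Tal et al. (2010, Example 2.2) has $\phi_\pi''(w)=w^{-1-\pi}$. Every rational $\pi\ge0$ falls in case (a), and every rational $\pi<0$ falls in case (c). Relative entropy, at $\pi=0$, is thus the endpoint of a tractable half-line.

**Example 2.2 (A Small Change of Divergence).** Add any positive rational multiple of $(w-1)^2$ to relative entropy. The result is in case (b), and $\bar\delta=\infty$. On bond instances of spread at most one, and at any fixed rational radius, the soft value remains polynomial while the standard value becomes #P-hard.

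**Example 2.3 (Mean–Variance).** For Pearson's $\chi^2$, we have $\psi(y)=y+y^2/4$ when $y\ge-2$. If $\operatorname{sp}(L)\le2$, then $\rho(L)=\mathbb E[L]+\operatorname{Var}(L)/4$, as is familiar from monotone mean–variance preferences (Maccheroni et al. 2009). Theorem 2.1 shows that soft robustness becomes #P-hard as soon as the bound on the spread allows this formula to fail.

## 3. Algorithms for Soft and Standard Robust Values

We begin with a method for computing expectations. It allows the integrand to be singular at one end of the support and the support to be exponentially long.

**Lemma 3.1.** *Let $X=X_1+\dots+X_n$ be an independent sum of bit size $N$, with all $X_i\ge0$, and let $K\ge1$ be an integer. Suppose $F:[0,\max X]\to\mathbb R$ is smooth on $(0,\max X]$ and satisfies there*

$$|F^{(r+1)}(x)|\le2^K\,r!\,(K/x)^r\qquad(r\ge0).\tag{4}$$

*Given an oracle that approximates $F$ at rational points, $\mathbb E[F(X)]$ can be computed in time polynomial in $N$, $K$, and $\ell$.*

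**Proof.** The event $X=0$ contributes $F(0)\prod_i\mathbb P\{X_i=0\}$. Partition its complement according to the value $m>0$ of $\max_iX_i$ and the first index that attains it. There are at most $N$ parts. Each is a product event $\bigcap_iE_i$, with $E_i$ depending only on $X_i$, and on it $m\le X\le nm$.

Fix one part. Let $h=m/(2nK)$ and $A_i=\lfloor X_i/h\rfloor$. Subdivide the part into cells according to the value $k\le2n^2K$ of $\sum_iA_i$. On such a cell, $X$ lies in the interval

$$I=[hk,hk+nh]\cap[m,\max X],$$

whose length is at most $m/(2K)$. The moment $\mathbb E[X^j\mathbf 1_{\text{cell}}]$ is $j!$ times the coefficient of $z^ku^j$ in

$$\prod_{i=1}^n\mathbb E\big[z^{A_i}e^{uX_i}\mathbf 1_{E_i}\big].$$

Multiplying these series modulo $u^{r+1}$ gives all moments up to order $r$ exactly, in time polynomial in $N$, $K$, and $r$.

If $I$ is a single point, $F(X)$ is constant on the cell. Otherwise, interpolate $F$ at $r+1$ equally spaced points of $I$. By (4), the error on $I$ is at most

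$$2^K(K/m)^r|I|^{r+1}\le2^{K-r}\max X.$$

This is below $\varepsilon/2$ for some $r=O(K+\ell+N)$. The moments determine the expectation of the interpolant on the cell.

Summing over cells, we obtain a formula $\sum_j\omega_jF(x_j)$ with error at most $\varepsilon/2$. It has polynomially many rational nodes and weights, each of polynomial bit size. Polynomially many digits of each $F(x_j)$ therefore suffice. □

When $\Sigma=\emptyset$, we will verify (4) by means of the inequality

$$d(t-x)\ge\frac{x}{1+|t|}\qquad(t<\bar y,\ x\ge0).\tag{5}$$

It holds because $\bar y-(t-x)\ge x$ and $x\le(1+|t|)(1+|t-x|)$.

**Proposition 3.1.** *The algorithmic statements of Theorem 2.1 hold.*

**Proof.** We may assume that $\operatorname{sp}(L)>0$ and $\varepsilon<\min\{\delta,\bar y/2\}$. We first compute $\rho(L)$. Let $X=\max L-L=\sum_i(\max L_i-L_i)$. Then

$$\rho(L)=\max L+\inf_t\Gamma(t),\qquad\Gamma(t)=\mathbb E[\psi(t-X)]-t.$$

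The convex function $\Gamma$ is nonincreasing for $t\le0$ and nondecreasing for $t\ge\operatorname{sp}(L)$. We choose a further cutoff $T_1$ according to the three cases of Lemma 2.1(c).

- In case (i), take a rational $T_1\in[\bar y-2\varepsilon,\bar y-\varepsilon]$. Because $\Gamma(t)+t$ is nondecreasing, restricting to $t\le T_1$ costs at most $2\varepsilon$.
- In case (ii), take $T_1=CN$ with $\psi'(T_1)\ge2^N\ge1/\mathbb P\{X=0\}$. Then $\Gamma$ is nondecreasing beyond $T_1$.
- In case (iii), take $T_1=\infty$.

Let $T=\min\{\operatorname{sp}(L),T_1\}$. In every case, $\log(2+\psi'(T))$ is polynomial in $N$ and $\ell$. By ternary search, it is enough to evaluate $\Gamma$ on $[0,T]$. Lemma 2.1(e) supplies the required values of $\psi$.

Suppose $\Sigma=\emptyset$. By (5) and Lemma 2.1(b), the function $F(x)=\psi(t-x)$ satisfies (4) with $K$ polynomial in $N$, $\ell$, and $T$. We have $T=O(N)$ in cases (i) and (ii), and $T=\operatorname{sp}(L)$ in case (iii). Lemma 3.1 gives the claimed running times for $\rho$.

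Now suppose $\Sigma\neq\emptyset$ and $\operatorname{sp}(L)\le R^*$. If $\phi$ is not differentiable at $1$, a translate of $L$ lies in the interval where $\psi(y)=y$, so $\rho(L)=\mathbb E[L]$. Otherwise, $\psi$ is analytic on $(-R^*,U)$, where $U=\min\{R^*,\bar y\}\ge T$. Fix a rational $t_0\in(0,U)$.

- If $t\ge t_0$, then for $0<x\le\operatorname{sp}(L)$ the point $t-x$ is at least $t_0$ above $-R^*$ and at least $x$ below $U$. Thus $d(t-x)\ge cx$, and Lemma 3.1 applies as before.
- If $t<t_0$, use the sum $L-\min L$ and the function $F(x)=\psi(t-\operatorname{sp}(L)+x)$. Its argument is at least $x$ above $-R^*$ and at least $U-t_0$ below $U$, so the lemma applies again.

It remains to minimize over $\lambda$. We have $\inf_\eta G_L(\lambda,\eta)=\lambda\delta+\lambda\rho(L/\lambda)$. The function

$$\lambda\rho(L/\lambda)=\sup_{\mathbb Q}\{\mathbb E_{\mathbb Q}[L]-\lambda D(\mathbb Q)\}$$

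is convex and nonincreasing on $(0,\infty)$, with values in $[\min L,\max L]$. Its slope is therefore at most $\operatorname{sp}(L)/\lambda$ in absolute value. Any $\lambda>1+\operatorname{sp}(L)/\delta$ is worse than $\lambda=1$. For $H_\delta$, imposing $\lambda\ge\varepsilon/\delta$ costs at most $\varepsilon$. A second ternary search now computes (2). For $S_\delta$, this search uses only $\lambda\ge1$, so it never increases the spread. □

**Remark 3.1.** Both values in (1) are 1-Lipschitz in $L$ for the supremum norm. Rounding each $L_i$ to a multiple of $\varepsilon/n$ produces a distribution that can be listed by convolution, after which $\Gamma$ can be evaluated directly. This takes time polynomial in $N$, $\ell$, and $\operatorname{sp}(L)/\varepsilon$ for every admissible $\phi$. For bounded losses, any separation of the two models must therefore concern high accuracy.

## 4. Hardness of Soft and Standard Robust Values

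We reduce from counting subset sums. Given positive integers $a_1,\dots,a_n$ and $a_0\le\sum_{i=1}^na_i$, the task is to count the subsets of $\{1,\dots,n\}$ of total weight $a_0$. This is #P-hard: counting knapsack solutions is #P-hard (see Dyer et al. 1993), and adding slack items $1,2,4,\dots$ turns the inequality into an equation.

Throughout this section,

$$X=\sigma\sum_{i=1}^na_i\xi_i,\qquad x^*=\sigma a_0,$$

where the $\xi_i$ are independent Bernoulli variables. The rational scale $\sigma$ and the success probability will be chosen later. Our aim is to recover $\mathbb P\{X=x^*\}$.

### 4.1. From Robust Values to Expectations

Fix a rational $\delta>0$ and write $\theta=(\lambda,\eta)$. Let $(V,\Lambda)$ be either $(H_\delta,\{\lambda>0\})$ or $(S_\delta+\delta,\{\lambda\ge1\})$, so that $V(L)=\inf_\Lambda G_L$. The minimizer moves with $L$, and so an oracle for $V$ does not directly return any prescribed expectation. We add one bond to hold the minimizer in place.

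Call a point $y<\bar y$ *curved* if $y\notin\Sigma$ and $\psi''(y)>0$. An *anchor* is a loss $Z$ with two rational values $z_0<z_1$ and positive rational probabilities, such that $G_Z$ has a minimizer $\theta^*=(\lambda^*,\eta^*)$ over $\Lambda$ at which both points $y_j=(z_j-\eta^*)/\lambda^*$ are curved.

With $y=(z-\eta)/\lambda$, the Hessian of $\lambda\psi(y)$ in $\theta$ is $\lambda^{-1}\psi''(y)(y,1)^\top(y,1)$. Two distinct curved points therefore make $G_Z$ strongly convex near $\theta^*$.

**Lemma 4.1.**

(a) *If $\phi$ is differentiable at $1$, the soft model has anchors with $z_0$, $z_1$, $\eta^*$, and $\lambda^*-1$ arbitrarily close to zero.*

(b) *If $\phi$ is strictly convex on $(\underline w,\bar w)$ and $\delta<\bar\delta$, the standard model has an anchor.*

**Proof.** Take $w_0<1<w_1$ in pieces where $\phi''>0$. Let $z_j=\phi'(w_j)$ and $\mathbb P\{Z=z_1\}=\beta$, as in (3). Both $z_j$ are curved, and

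$$\nabla G_Z(1,0)=(\delta-\Phi(w_0,w_1),\,0).$$

In (a), we have $\phi'(1)=0$ and $\phi>0$ away from $1$, so $\phi''>0$ immediately on both sides of $1$. Choosing $w_0,w_1$ near $1$ makes $\Phi<\delta$ and $z_0,z_1$ small. Then $(1,0)$ minimizes $G_Z$ over $\lambda\ge1$.

In (b), $\Phi$ is continuous, strictly decreasing in $w_0$, and strictly increasing in $w_1$. It takes every value in $(0,\bar\delta)$. The level set $\Phi=\delta$ is locally a strictly monotone curve, so it contains a pair that avoids the cut points. For this pair, $(1,0)$ is a global minimizer.

In both cases, strong convexity ensures that a small perturbation of $(z_0,z_1,\beta)$ moves the minimizer only slightly. We may thus make the data rational. □

From now on, constants may depend on $\delta$ and on the chosen anchor, which is independent of $X$.

**Lemma 4.2.** *Let $Z$ be an anchor and let $\zeta>0$ be a sufficiently small rational constant. Suppose that either*

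- (A) $\max X\le\zeta$*, or*
- (B) $\Sigma=\emptyset$, $\mathbb E[X]\le\zeta$, *and* $\mathbb P\{X=0\}\ge1/2$.

*Then $G_{Z-X}$ has a unique minimizer $\theta_0=(\lambda_0,\eta_0)$ over $\Lambda$. It satisfies $\|\theta_0-\theta^*\|\le C\sqrt\zeta$, with $C$ independent of $\zeta$, and it is computable in polynomial time.*

*Moreover, let $u$ and $M$ be rationals such that $y=(z_1+u-\eta_0)/\lambda_0$ satisfies $y<\bar y$ and $\psi'(y)\le M$. Then*

$$g(u)=\mathbb E\Big[\psi\Big(\frac{Z-X+u-\eta_0}{\lambda_0}\Big)\Big]$$

*is computable in polynomial time, with $u$ and $M$ part of the input, from an oracle for $V$. The queries are $Z-X$ and $Z-X+u\xi_0$, where $\xi_0$ is one further independent Bernoulli variable.*

**Proof.** Choose a small rational rectangle $B\subset\{\lambda>0\}$ with $\theta^*$ in its interior, such that for $\theta\in B$ both points $(z_j-\eta)/\lambda$ remain in a compact set of curved points. Write $G_0=G_{Z-X}$. Since $\psi$ is convex and nondecreasing, $|G_0-G_Z|\le C\,\mathbb E[X]\le C\zeta$ on $B$.

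By strong convexity of $G_Z$, a minimizer $\theta_0$ of $G_0$ over $B\cap\Lambda$ lies within $C\sqrt\zeta$ of $\theta^*$. It is therefore a constant distance from the boundary of $B$, and it minimizes $G_0$ over all of $\Lambda$.

The function $G_0$ is itself strongly convex on $B$, with a constant modulus. Under (A), every value of $X$ contributes a strongly convex term. Under (B), the value $X=0$ does. Convexity then gives

$$G_0(\theta)-G_0(\theta_0)\ge c\min\{\|\theta-\theta_0\|^2,\|\theta-\theta_0\|\}\qquad(\theta\in\Lambda).\tag{6}$$

For $\theta\in B$, the functions $F(x)=\psi((z_j-\eta-x)/\lambda)$ satisfy (4) with constant $K$. This follows from Lemma 2.1(b), together with (5) under (B). Hence $G_0$ is computable on $B$ in polynomial time. Its Lipschitz constant there is at most $C(1+\max X)$. Ternary search and (6) now give $\theta_0$.

Finally, let $\mathbb P\{\xi_0=1\}=p\le1/2$, $L=Z-X+u\xi_0$, and $G_1=G_{Z-X+u}$. Then $G_L=(1-p)G_0+pG_1$. At $\theta_0$, the function $G_1$ has a subgradient of norm at most

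$$A=C(1+|u|+\max X)(1+M).$$

If $pA\le c/2$, then (6) yields

$$0\le G_L(\theta_0)-V(L)\le\sup_{r\ge0}\Big\{pAr-\frac c2\min\{r^2,r\}\Big\}\le\frac{p^2A^2}{2c}.$$

It follows that

$$\lambda_0\delta+\eta_0+\lambda_0g(u)=G_1(\theta_0)=\frac{V(L)-(1-p)V(Z-X)}{p}+O(pA^2).$$

Take $p$ of order $\varepsilon/A^2$ and query the oracle with accuracy of order $p\varepsilon$. □

Below, we evaluate $g$ at points that are computable but need not be rational. Near those points, $g$ has a Lipschitz constant of polynomial bit size, so rational approximations suffice.

### 4.2. Conjugates with a Singularity

Write $\Delta_hF(y)=F(y)-F(y-h)$. The operator $\Delta_h^m$ annihilates polynomials of degree less than $m$. If $F$ is smooth on $[y-mh,y]$, then $|\Delta_h^mF(y)|$ is at most $h^m$ times the maximum of $|F^{(m)}|$ on that interval.

**Lemma 4.3.** *Fix $s\in\Sigma$ and $y^+<\bar y$, and let $K$ exceed a suitable constant. Let $W$ be a finitely supported random variable with $s+W\le y^+$, such that $d(s+W)\ge2^{-K}$ whenever $W\ne0$. Then $\mathbb P\{W=0\}$ can be found within $2^{-K}$, in time polynomial in $K$, from an oracle that approximates $v\mapsto\mathbb E[\psi(s+W+v)]$ for $|v|\le2^{-K-1}$.*

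**Proof.** By Lemma 2.1(a), near $u=0$ the function $\psi(s+u)-\psi(s)$ is a convergent sum of terms $A_+\max\{u,0\}^\alpha+A_-\max\{-u,0\}^\alpha$, with $\alpha$ ranging over the positive multiples of $1/\nu$. Since $s\in\Sigma$, some term is not a polynomial. Let $\kappa$ be the first such term and $\alpha$ its exponent, and fix an integer $m>\alpha$.

There is an integer $j$ with $\Delta_1^m\kappa(j)\ne0$. Otherwise, $\kappa$ would agree on $\mathbb Z$ with a polynomial. Its values at the positive integers would force that polynomial to be zero or a monomial of degree $\alpha$, and homogeneity would then make it equal to $\kappa$ everywhere.

Consequently, $|\Delta_h^m\psi(s+jh)|\ge ch^\alpha$ for small $h$. If $(|j|+m)h\le2^{-K-1}$, Lemma 2.1(b) gives $|\Delta_h^m\psi(s+W+jh)|\le Ch^m2^{Km}$ whenever $W\neq0$. Hence

$$\left|\frac{\mathbb E[\Delta_h^m\psi(s+W+jh)]}{\Delta_h^m\psi(s+jh)}-\mathbb P\{W=0\}\right|\le Ch^{m-\alpha}2^{Km}.$$

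Take $h=2^{-CK}$ with $C$ large. The oracle gives the numerator, and Lemma 2.1(e) gives the denominator. □

**Proposition 4.1.** *The hardness statements of Theorem 2.1 hold when $\Sigma\ne\emptyset$.*

**Proof.** Let $\xi_1,\dots,\xi_n$ be fair coins and let $\sigma=\zeta/\sum_{i=1}^na_i$. Then $\max X=\zeta$, and the required count is $2^n\mathbb P\{X=x^*\}$.

*Step 1: Models with an anchor.* Suppose we have an anchor and a point $s\in\Sigma$ such that

$$s-(y_1-y_0)\notin\Sigma.\tag{7}$$

Apply Lemma 4.2(A), and put

$$u(v)=\lambda_0(s+v)+\eta_0-z_1+x^*,\qquad W=\frac{Z-z_1+x^*-X}{\lambda_0}.\tag{8}$$

Then $g(u(v))=\mathbb E[\psi(s+W+v)]$.

Take $\zeta$ small. When $Z=z_1$ and $X\ne x^*$, we have $c\sigma\le|W|\le C\zeta$, so $d(s+W)\ge c\sigma$. When $Z=z_0$, the point $s+W$ is within $C\sqrt\zeta$ of the point in (7), so $d(s+W)\ge c$. Also, $s+W\le s+C\zeta<\bar y$. Lemmas 4.2 and 4.3, with $K$ polynomial in the input size, now give

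$$\mathbb P\{W=0\}=\mathbb P\{Z=z_1\}\,\mathbb P\{X=x^*\}$$

accurately enough to recover the count.

For the standard model with $\phi$ strictly convex and $\delta<\bar\delta$, use Lemma 4.1(b) and $s=\min\Sigma$. Condition (7) is then automatic.

For the soft model with $\phi$ differentiable at $1$, choose $s\in\Sigma$ with $|s|=R^*$ and use Lemma 4.1(a). Condition (7) holds once $y_1-y_0$ is small. Every query has spread at most $z_1-z_0+\zeta+|u(v)|$. By (8), this is less than $R$ when the anchor, $\zeta$, and $2^{-K}$ are small enough.

*Step 2: The soft model with a kink at $1$.* Let $s_\pm=\phi'(1\pm)$, so that $R^*=s_+-s_-$ and $s_-\in\Sigma$. Take $\zeta<\frac13\min\{R^*,R-R^*,\delta\}$, and small enough that no other point of $\Sigma$ is within $2\zeta$ of $s_-$. For $|v|\le\zeta$, let

$$u=-R^*+x^*+v<0,\qquad L=-X+u\xi_0,\qquad \mathbb P\{\xi_0=1\}=p.$$

The spread of $L$ is less than $R$. Since $L\le0$, a maximizer $\mathbb Q$ in the definition of $\rho(L)$ satisfies

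$$D(\mathbb Q)\le\mathbb E_{\mathbb Q}[L]-\mathbb E[L]\le\zeta+p|u|.$$

For small $p$, this is at most $\delta$, and then $S_\delta(L)=\rho(L)$.

Let $\chi(y)=\psi(y)-y\ge0$ and $J(t)=\mathbb E[\chi(t-X)]$. Then

$$\rho(L)-\mathbb E[L]=\inf_t\{(1-p)J(t)+pJ(t+u)\}.$$

At $t=s_+$, the objective equals $pJ(s_++u)$. It is no smaller for $t<s_+$, because $\chi$ is nonincreasing on $(-\infty,s_+]$.

For $t=s_++r$ with $r>0$, monotonicity of $\psi$ gives $J(t+u)\ge J(s_++u)-r$. If $r\le\varepsilon$, the objective thus falls by at most $p\varepsilon$. If $r>\varepsilon$, then $\chi(s_++r)\ge c\varepsilon^Cr$. This is trivial when $s_+=\bar y$, and otherwise follows from Lemma 2.1(a) and convexity. Since $\mathbb P\{X=0\}=2^{-n}$, any $p\le2^{-n-1}c\varepsilon^C$ then gives $(1-p)J(t)\ge pr$, and the objective does not fall at all.

Hence $(S_\delta(L)-\mathbb E[L])/p$ is within $\varepsilon$ of

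$$J(s_++u)=\mathbb E[\chi(s_-+x^*-X+v)].$$

Adding back the known linear term, we can apply Lemma 4.3 with $s=s_-$ and $W=x^*-X$.

*Step 3: The standard model in general.* As in Ben-Tal et al. (2010, Proposition 2.1),

$$S_\delta(L)=\sup_{0\le\tau\le\delta}\{H_\tau(L)-\tau\}.$$

The function $\tau\mapsto H_\tau(L)$ is concave and nondecreasing, with values in $[\min L,\max L]$. Restricting to $\tau\ge\varepsilon$ costs at most $\varepsilon$ and bounds its slope by $\operatorname{sp}(L)/\varepsilon$. Ternary search therefore reduces the soft model, which is hard by Steps 1 and 2, to the standard model with variable radius.

Finally, $H_\delta(tL)=tH_\delta(L)$ for $t>0$, so all queries to $H_\delta$ can be scaled to meet any fixed positive bound on the spread. □

### 4.3. Analytic Conjugates of Polynomial Growth

There is now no singularity to use. Instead, we spread the subset sums far apart and take a difference whose order grows with $n$.

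**Proposition 4.2.** *The hardness statements of Theorem 2.1 hold in case* (b).

**Proof.** Here Lemma 2.1(c)(iii) applies and $\psi$ is analytic on $\mathbb R$. An affine piece of $\phi$ would produce a kink in $\psi$, so $\phi$ is strictly convex. Fix a rational $\delta\in(0,\bar\delta)$ and an anchor for the standard model. By Lemma 2.1(b), there is an integer $C_1$ such that

$$|\psi^{(m)}(y)|\le(C_1m)^m|y|^{C_1-m}\qquad(m\ge1,\ |y|\ge1).\tag{9}$$

With large integer constants $C_2$ and $C_3$, set

$$m=4n+2C_1+2,\qquad h=2^{C_2m},\qquad\sigma=\Big\lceil\max\Big\{(C_3mh)^2,\ \zeta^{-1}\sum_{i=1}^na_i\Big\}\Big\rceil.$$

Let $\mathbb P\{\xi_i=1\}=q=1/(1+\sigma^2)$ for $1\le i\le n$. These numbers have polynomial bit size, and condition (B) of Lemma 4.2 holds.

Define $\Psi(v)=\mathbb E[\psi(v+(Z-z_1)/\lambda_0)]$. With $u(v)$ as in (8) for $s=0$, the lemma lets us compute

$$g(u(v))=\mathbb E\big[\Psi\big(v+(x^*-X)/\lambda_0\big)\big].$$

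We apply $\Delta_h^m$ in the variable $v$ at $v=h$, and consider the values of $X$ separately.

The value $X=x^*$ contributes $\Delta_h^m\Psi(h)$, weighted by its probability. In this difference we may replace $\psi(y)$ by $\psi(y)-\underline w\,y$. The term at $v=h$ is then at least $(1-\underline w)(h-C)$, because $\psi(y)\ge y$. All remaining terms involve only nonpositive arguments. By Lemma 2.1(d),

$$\Delta_h^m\Psi(h)\ge(1-\underline w)(h-C)-2^mC(mh)^{1-c}\ge1$$

once $C_2$ is large.

For any other value of $X$, we have $|x^*-X|\ge\sigma$. If $C_3$ is large, all relevant arguments of $\psi$ have the same sign and absolute value at least $c\sigma\ge1$. By (9), the difference has absolute value at most

$$(C_3mh)^m\sigma^{C_1-m}\le\sigma^{C_1-m/2}=\sigma^{-2n-1}.$$

Dividing by the computable number $\Delta_h^m\Psi(h)$, we obtain $\mathbb P\{X=x^*\}$ within $2\sigma^{-2n-1}$. If $A_k$ denotes the number of solutions with exactly $k$ items, then

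$$\frac{\sigma^{2n}}{(1-q)^n}\,\mathbb P\{X=x^*\}=\sum_{k=0}^nA_k\,\sigma^{2(n-k)}.$$

We know this integer within $4/\sigma<1/2$, and hence exactly. Since $A_k\le2^n<\sigma^2$, the $A_k$ are its digits in base $\sigma^2$, and their sum is the required count. As before, homogeneity of $H_\delta$ lets us scale the queries to any fixed bound on the spread. □

Propositions 3.1, 4.1, and 4.2 together prove Theorem 2.1.

**Remark 4.1.** By (1), $0\le H_\delta(L)-S_\delta(\gamma L)/\gamma\le\delta/\gamma$ for every $\gamma>0$. In case (b), the polynomial dependence on $\operatorname{sp}(L)$ therefore cannot be improved to a polynomial dependence on $\log\operatorname{sp}(L)$, unless all #P problems are solvable in polynomial time.

**Remark 4.2.** The comprehensive robust model of Ben-Tal et al. (2010, Example 2.3) minimizes $G_L$ over $0<\lambda\le1$. In case (a), the search in Proposition 3.1 computes its value. The slope bound in that proof also shows that this value equals $H_\delta(L)$ when $\operatorname{sp}(L)\le\delta$. It is therefore #P-hard in cases (b) and (c), with $\delta$ part of the input.

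## 5. Application to the Risky Bond Portfolio

Let $\tilde{\mathbf r}$ be a return vector with independent, finitely supported rational components, and let $\hat{\mathbf r}$ be its mean. Let $\mathcal X$ be a nonempty polytope given by rational inequalities. With $V=S_\delta$ or $V=H_\delta$, consider

$$\max\{\hat{\mathbf r}'\mathbf x:\ \mathbf x\in\mathcal X,\ V(-\tilde{\mathbf r}'\mathbf x)\le0\}.\tag{10}$$

To *solve* (10) means either to report correctly that it is infeasible, or to return $\mathbf x\in\mathcal X$ that violates the constraint by at most $\varepsilon$ and whose objective is at least that of every feasible point minus $\varepsilon$. Let $R$ bound the spread of $\tilde{\mathbf r}'\mathbf x$ on $\mathcal X$.

**Corollary 5.1.** *Let $\phi$ be admissible. Both versions of (10) can be solved in polynomial time in case* (a). *The soft version can be solved in time polynomial in $N$, $\ell$, and $R$ in case* (b), *and in polynomial time in case* (c) *if $R\le R^*$. Whenever Theorem 2.1 asserts that evaluating $V$ is #P-hard, so is solving (10).*

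**Proof.** For a target $t$, the function

$$F_t(\mathbf x)=\max\{V(-\tilde{\mathbf r}'\mathbf x),\ t-\hat{\mathbf r}'\mathbf x\}$$

is convex and has a Lipschitz constant of polynomial bit size. Working in the affine hull of $\mathcal X$, linear programming gives inscribed and circumscribed balls of polynomial bit size for a truncated epigraph of $F_t$ over $\mathcal X$. Theorem 2.1 gives a weak membership oracle for this body, and the oracle evaluates $V$ only at points of $\mathcal X$.

These data suffice for weak linear optimization in polynomial time (Grötschel et al. 1988, §4.3). A small contraction toward the center places the resulting near-minimizer of $F_t$ in $\mathcal X$. Using accuracy $\varepsilon/8$, accept $t$ if the computed value at this point is at most $\varepsilon/4$. Every target attained or exceeded by a feasible portfolio is accepted. Bisection on $t$ therefore solves (10), and rejection of $t=\min_{\mathcal X}\hat{\mathbf r}'\mathbf x$ certifies infeasibility.

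Conversely, when $\mathcal X$ is a single point, solving (10) distinguishes $V(L)\le0$ from $V(L)>\varepsilon$. Adding a riskless position and bisecting on its size computes $V(L)$ without changing the spread. □

In the bond problem of Ben-Tal et al. (2010), there are $n$ bonds with returns $-1$ or $r_i$ and one riskless asset. The weights sum to one and are at least $-0.2$. We may thus take $R=(1+0.4n)\max_i(1+r_i)$. For bounded coupons, the soft problem is polynomial for every divergence in cases (a) and (b).

Their asset allocation study also rescales the divergence to $D/\gamma$, where a larger $\gamma$ makes the guarantee firmer. The soft value is then $S_{\gamma\delta}(\gamma L)/\gamma$. For a divergence in case (c) and losses of spread at most $R$, the soft model is therefore polynomial for rational $\gamma\le R^*/R$ and #P-hard for every fixed rational $\gamma>R^*/R$.

## Appendix. Proof of Lemma 2.1

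(a) The finite one-sided limits of $\phi'$ at the cut points divide $(-\infty,\bar y)$ into finitely many intervals. On each, either $\psi$ is affine, or $\psi'$ is the inverse of $\phi'$ on a piece where $\phi''>0$. In both cases $\psi$ is analytic there. Hence $\Sigma$ is a subset of these finitely many computable limits.

Suppose $s<\bar y$ is the limit of $\phi'$ at an end $w_*$ of a piece where $\phi''>0$. Then $w_*$ is finite. By Puiseux's theorem, $\phi''(w_*\pm u)$ is a rational power $u^\alpha$ times a convergent power series in a root of $u$, with nonzero constant term. Because $s$ is finite, $\alpha>-1$. Integration shows that $|\phi'(w_*\pm u)-s|$ has the same form, with exponent $\alpha+1>0$. Taking a root and applying the analytic inverse function theorem gives a one-sided fractional power series for $\psi'$ at $s$, and hence for $\psi$.

(b) On compact subsets of $(-\infty,\bar y)\setminus\Sigma$, the bound follows from Cauchy's estimates. It remains to treat one-sided neighborhoods of the points of $\Sigma\cup\{-\infty,\bar y\}$. The bound is trivial where $\psi$ is affine. Otherwise, the neighborhood is the image under $\phi'$ of one end of a piece.

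Parameterize this end by $w(v)=w_*\pm e^{-v}$ if it is a finite point $w_*$, and by $w(v)=e^v$ if it is infinite. Put $Y(v)=\phi'(w(v))$. By Puiseux's theorem, $Y$ extends holomorphically to a right half-plane, and

$$Y'(v)=Ae^{\kappa v}(1+o(1))\quad\text{uniformly as }\operatorname{Re}v\to\infty,\tag{11}$$

where $A\ne0$ and $\kappa$ is rational.

Fix a large real $v_0$ and let $y=Y(v_0)$. If $\kappa<0$, the distance from $y$ to its finite limit is of order $e^{\kappa v_0}$. If $\kappa>0$, then $|y|$ is of order $e^{\kappa v_0}$. If $\kappa=0$, then $|y|$ is of order $v_0$.

Let $\varrho$ be a small constant when $\kappa\ne0$, and let $\varrho=v_0/2$ when $\kappa=0$. On the disc $|v-v_0|\le\varrho$, (11) gives $|Y'(v)/Y'(v_0)-1|\le1/2$. Thus $Y$ is injective on this disc, and its image contains the disc about $y$ of radius

$$\varrho|Y'(v_0)|/2\ge c\,d(y).$$

On the latter disc, $w\circ Y^{-1}$ is a holomorphic extension of $\psi'$, bounded by $C(1+w(v_0))^2=C(1+\psi'(y))^2$. Cauchy's estimates prove (b).

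(c) Suppose the end $\bar y$ corresponds to $w(v)=e^v$. Integrating (11) gives case (i), (ii), or (iii) according as $\kappa<0$, $\kappa=0$, or $\kappa>0$. The corresponding orders of $\phi(w)$ are $w$, $w\log w$, and $w^{1+\kappa}$. In every other situation, $\psi'$ is bounded. Then either $\bar y<\infty$, which gives (i) and $\phi(w)=O(w)$, or $\bar y=\infty$ and $\bar w<\infty$, which gives (iii).

(d) Near $-\infty$, either $\psi'=\underline w$, or $\psi'(Y(v))=\underline w+e^{-v}$ with $\kappa\ge0$ in (11). In both cases, $0\le\psi'(y)-\underline w\le C(1+|y|)^{-c}$ for $y\le0$, with some $c<1$. Integrate from $0$.

(e) The concave function $wy-\phi(w)$ attains its maximum $\psi(y)$ at $w=\psi'(y)\in[\underline w,\min\{\bar w,M\}]$. Trim both ends of this interval to rational points, by amounts between $\varepsilon'$ and $2\varepsilon'$, where $\varepsilon'=c\varepsilon/(1+|y|)$. Moving $w$ toward $1$ does not increase $\phi$, so trimming costs at most $2|y|\varepsilon'$. On the trimmed interval, the expansions above give $|\phi'|\le(M/\varepsilon')^C$. Ternary search completes the proof. □

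## Endnotes

1. An admissible function cannot grow at a rate strictly between $w\log w$ and every power $w^{1+c}$. Theorem 2.1 makes no claim about such intermediate rates, or about any other inadmissible function.
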